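# Depth-3 Neural Computation of Symmetric Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Siu, Roychowdhury, and Kailath proved that every symmetric Boolean function of $n$ variables has a depth-3 network of $2\sqrt n+O(1)$ threshold gates, in the model where wires may skip layers. We give a short, self-contained proof in the same model, with fewer than $2\sqrt n+2$ gates. The first layer divides the input sum by a fixed number. The number of gates that fire in the second layer equals the remainder plus the value of the function, and the output gate subtracts the remainder. A separate refinement lowers the size to less than $\sqrt{2n}+3$. In the worst case, this is optimal up to an additive constant among depth-3 networks whose gates read the input variables only through their sum.**

***Index Terms*—Depth–size tradeoffs, neural networks, symmetric Boolean functions, threshold circuits.**

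## I. Introduction

Symmetric functions offer a classical illustration of how one extra layer can save hardware in a neural network. This paper gives an elementary explanation of the saving.

We work in the model of Siu, Roychowdhury, and Kailath [8]. Write $[P]$ for 1 if the statement $P$ holds and for 0 otherwise. A *linear threshold gate* with Boolean inputs $y_1,\dots,y_t$ outputs $[F\ge 0]$, where

$$F=w_0+w_1y_1+\cdots+w_ty_t$$

is an *affine form* with real coefficients. Any comparison of two affine forms therefore costs one gate. This includes strict comparisons: a form takes finitely many values, so a small shift of $w_0$ turns $>$ into $\ge$.

A *neural network* is an acyclic network of such gates, each of which may read the input variables and any earlier gates. Its *size* counts the gates, and its *depth* is the largest number of gates on a path from an input to the output. By "depth-3" we mean depth at most 3.

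Muroga [5] realized all symmetric functions of $n$ variables in depth 2 with $O(n)$ gates, and Minnick [4] brought the count down to about $n/2$. Kautz [1] asked whether a sublinear size is possible. The main theorem of [8] answers that $2\sqrt n+O(1)$ gates suffice in depth 3. Related work on threshold synthesis is due to Nechiporuk [6], Red'kin [7], and Lupanov [3].

The proof in [8] is the simplest earlier proof of this bound known to us. It lists the intervals of input sums on which the function equals 1, and distributes them evenly among blocks. It then retrieves the left and right endpoints of the intervals in the relevant block, and tests each interval with a pair of gates. This leads to a question: *Can the same bound be read directly from the table of values, without finding, grouping, or testing any intervals?* We show that it can.

### A. Definitions and Summary of Main Results

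*Definition:* For $X=(x_1,\dots,x_n)\in\{0,1\}^n$ with $n\ge1$, put $s=x_1+\cdots+x_n$. A Boolean function $f$ is *symmetric* if $f(X)=v(s)$ for some sequence of bits $v(0),v(1),\dots$. We take $v(t)=0$ for $t>n$.

Section II proves the theorem of [8] with the explicit bound $2\sqrt n+2$. The proof rests on one counting identity, (2) below, and uses no outside result.

Section III is not needed for that proof. It shows that unequal weights in the output gate reduce the bound to $\sqrt{2n}+3$. It also shows that PARITY needs more than $\sqrt{2n}-1$ gates in depth 3 if every gate reads the variables only through $s$.

Several ingredients are borrowed. The telescoping sum (1) is Minnick's device [4], which is also used in [8]. Comparing a step function with the input sum at the output gate likewise goes back to Minnick's depth-2 networks. Remainders are formed by a layer of gates in [8, Lemma 3], and cutting a table of values into rows is standard in circuit synthesis [3], [6]. Our contribution is the use of (2) in place of the interval analysis, together with its refinement in Section III. We have not seen either elsewhere. However, we know [1] and [3]–[7] only at second hand, and we claim no priority over them.

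## II. Implementing Symmetric Functions by Counting

*Theorem 1:* Every symmetric function of $n$ variables has a depth-3 neural network with fewer than $2\sqrt n+2$ threshold gates.

*Proof:* Let $m=\lceil\sqrt n\,\rceil$ and $d=\lfloor n/m\rfloor$, and write $s=qm+r$ with $0\le r<m$.

The first layer has the $d$ gates $z_i=[s\ge im]$, $1\le i\le d$. Since $z_i=1$ exactly when $i\le q$, every function $h$ of the quotient $q$ is an affine form in these gates:

$$h(q)=h(0)+\sum_{i=1}^{d}\bigl(h(i)-h(i-1)\bigr)z_i. \tag{1}$$

In particular, the remainder $r=s-qm$ and the bits $b_j=v(qm+j)$ are affine forms in the input variables and the $z_i$.

We may therefore take as the second layer the $m$ gates

$$g_j=[\,r+b_j>j\,],\qquad 0\le j<m.$$

The $r$ gates with $j<r$ output 1, those with $j>r$ output 0, and $g_r=b_r=f(X)$. Hence

$$g_0+\cdots+g_{m-1}=r+f(X), \tag{2}$$

and the output gate $[\,g_0+\cdots+g_{m-1}>r\,]$ computes $f$. The size is $d+m+1<2\sqrt n+2$. □

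*Example:* Let $n=11$, and let $f(X)=1$ when $s$ is prime. Then $m=4$, and the values of $v$ for $q=0,1,2$ form the rows $0011$, $0101$, $0001$. The first layer is $z_1=[s\ge4]$, $z_2=[s\ge8]$, and

$$r=s-4z_1-4z_2,\qquad (b_0,b_1,b_2,b_3)=(0,\ z_1-z_2,\ 1-z_1,\ 1).$$

These expressions only supply weights to later gates, so they cost no gates themselves. For both $s=5$ and $s=6$, the second layer outputs $(1,1,0,0)$. The count 2 exceeds the remainder 1 in the first case, and does not exceed the remainder 2 in the second. The network has seven gates, as it does for every symmetric function of 11 variables.

*Remark 1:* Identity (2) explains why intervals are unnecessary. An interval test takes two comparisons. Testing all $m$ positions of a row in that way leads to about $n/m+2m$ gates, and so to about $2\sqrt{2n}$ at best. The construction in [8] attains the constant 2 because there are at most about $n/2$ maximal intervals, and because it chooses blocks, depending on $f$, that share them equally. In (2), each position costs one comparison. The unwanted gates that fire number exactly $r$, a quantity that is already available to be subtracted. Thus the first layer and the output gate are the same for every $f$, and an incomplete last row needs no separate treatment.

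*Remark 2:* The network of [8] has two features that ours lacks, neither of which is part of the theorem. Its size shrinks when $f$ has few intervals, and its output gate reads only the second layer. Our output gate also reads the inputs and the first layer. Wires that skip layers belong to the model of [8], where they enter the second layer in Theorem 1 and the output gate in Lemma 3.

The consequence for arbitrary functions drawn in [8] (see also [7]) follows in the usual way.

*Corollary 1:* Every Boolean function of $n$ variables has a depth-3 neural network with fewer than $2^{n/2+1}+2$ gates.

*Proof:* The function is determined by $\sum_j2^{j-1}x_j$. It is therefore obtained from a symmetric function of $2^n-1$ variables by substituting $x_j$ for $2^{j-1}$ of them. Apply Theorem 1. □

## III. Reducing the Leading Constant

One second-layer gate can be made to serve two positions of a row. We give the gates output weights slightly above or below 2. As before, a bit in an odd position is encoded by *when* the next gate turns on. A bit in an even position is encoded by *which* gate turns on.

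The ordering argument below comes from a known competition puzzle. There, distinct weights must be placed on a balance one at a time so that it tips in a prescribed sequence of directions.

*Lemma 1:* Let $k\ge1$, and put $w_j=2+(-1)^j j/(k+1)$ for $1\le j\le k$. For any bits $c_1,\dots,c_{2k-1}$, there are integers $\theta_1,\dots,\theta_k$ such that

$$c_p=\Bigl[\ \sum_{j=1}^k w_j\,[p\ge\theta_j]>p\ \Bigr],\qquad p=1,\dots,2k-1. \tag{3}$$

*Proof:* Write $w(I)=\sum_{j\in I}w_j$. Suppose that $I$ consists of $t\ge1$ consecutive indexes, the largest being $a$. Then $w(I)-2t$ is an alternating sum whose terms increase strictly in magnitude. It therefore has the sign $(-1)^a$, and its magnitude is positive and at most $a/(k+1)<1$.

We choose sets of consecutive indexes

$$\{1,\dots,k\}=I_k\supset I_{k-1}\supset\cdots\supset I_0=\emptyset,\qquad |I_t|=t.$$

For $t=k-1,\dots,1$, deleting the first or the last element of $I_{t+1}$ gives two candidates for $I_t$. Their largest elements differ by one, so one candidate weighs more than $2t$ and the other weighs less. Take the one with $[w(I_t)>2t]=c_{2t}$. Finally, for $t=1,\dots,k$, give the single index $j\in I_t\setminus I_{t-1}$ the threshold $\theta_j=2t-c_{2t-1}$.

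If $p=2t$, the set $\{j:p\ge\theta_j\}$ is $I_t$, and (3) holds by the choice of $I_t$. If $p=2t-1$, this set is $I_t$ when $c_p=1$ and $I_{t-1}$ when $c_p=0$. Then (3) follows from $w(I_{t-1})<2t-1<w(I_t)$. □

*Theorem 2:* Every symmetric function of $n$ variables has a depth-3 neural network with fewer than $\sqrt{2n}+3$ threshold gates.

*Proof:* Let $k=\lceil\sqrt{n/2}\,\rceil+1$ and $m=2k-1>\sqrt{2n}$. With this $m$, define $d$, $q$, $r$, and the first layer as in Theorem 1. For each $q\in\{0,\dots,d\}$, apply Lemma 1 to the bits $c_p=v(qm+p-1)$, and call the resulting thresholds $\theta_j(q)$. By (1), these are affine forms in the first layer. We may therefore take as the second layer the $k$ gates

$$g_j=[\,r+1\ge\theta_j(q)\,],\qquad 1\le j\le k.$$

The weights $w_j$ do not depend on $q$, so $[\,\sum_jw_jg_j>r+1\,]$ is a single threshold gate. By (3), it outputs $v(qm+r)=f(X)$. Since $d<\sqrt{n/2}$ and $k<\sqrt{n/2}+2$, the size $d+k+1$ is less than $\sqrt{2n}+3$. □

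*Definition:* A network *reads only the sum* if each of its gates gives one common weight to $x_1,\dots,x_n$. That weight may be zero and may vary from gate to gate.

The networks of Theorems 1 and 2 have this property, as does that of [8, Theorem 1]. For such networks, the standard method of counting pieces along a line (see, e.g., [2]) gives a nearly matching lower bound. Here PARITY is the function $s\bmod 2$.

*Theorem 3:* A depth-3 neural network that reads only the sum and computes the PARITY of $n$ variables has at least $\sqrt{2(n+1)}-1$ gates.

*Proof:* Discard all gates with no path to the output. Apart from the output gate, let there remain $d$ gates of depth 1 and $l$ gates of depth 2. The value of every gate is a function of $s$.

Each gate of depth 1 is monotone in $s$. So $\{0,\dots,n\}$ splits into at most $d+1$ intervals on which all these gates are constant. On such an interval each gate of depth 2 is monotone, so the interval splits into at most $l+1$ pieces on which these gates are constant too. The output is monotone on each piece. Since PARITY is not monotone on three consecutive integers, a piece has at most two points. Hence

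$$n+1\le2(d+1)(l+1)\le\tfrac12(d+l+2)^2,$$

which gives $d+l+1\ge\sqrt{2(n+1)}-1$. □

## IV. Concluding Remarks

The bound $2\sqrt n+O(1)$ follows from division with remainder and one count: the second layer adds the desired bit to the remainder, and the output gate takes the remainder away. With unequal output weights, the same design needs only $\sqrt{2n}+O(1)$ gates. This determines the worst-case size, up to an additive constant, for depth-3 networks that read only the sum. Our lower bound does not cover deeper networks or gates that weight the input variables unequally.
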